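# A Short Correctness Proof for Ordered Solution Generation in AND/OR Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Ghosh, Sharma, Chakrabarti, and Dasgupta that their algorithms ASG and LASG report every solution of a finite AND/OR tree exactly once, in non-decreasing order of cost, and that LASG never constructs a solution twice. The proof writes solutions as integer vectors and compares them coordinatewise. A single invariant then gives both the completeness and the output order of LASG. No counting argument is needed, ties may be broken arbitrarily, and AND and OR nodes need not alternate. We also show that the published extensions of both algorithms to DAGs can fail, and that a classical ordering rule gives a correct replacement.

## 1. Introduction

AND/OR structures describe problems that are solved by choosing among alternatives and splitting into parts. They arise in planning, parsing, service composition and dynamic programming. A numerical cost seldom captures every preference of a user, so one often wants to see the solutions one at a time, cheapest first.

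Ordered generation has a long history, surveyed by Eppstein (2014). Murty (1968) and Lawler (1972) partition the solutions by their first deviation from an optimal one. Tziavelis, Gatterbauer, and Riedewald (2022) apply this method to tree-structured dynamic programs, and Amarilli, Bourhis, Capelli, and Monet (2023) apply it to decomposable circuits. Huang and Chiang (2005) and Elliott (2007) combine ranked lists of partial solutions. Flerova, Marinescu, and Dechter (2016) extend best first search to the $m$ best solutions of a graphical model.

Ghosh, Sharma, Chakrabarti, and Dasgupta (2012) proposed two best first algorithms that move between solutions by swapping one OR edge. ASG tests each new candidate for duplication. Its lazy variant LASG makes no such test, and instead postpones certain swaps until a sibling solution has been reported. Their main result is the following.

a. On a finite AND/OR tree, ASG reports each solution exactly once, in non-decreasing order of cost.

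b. On a finite AND/OR tree, LASG does the same, and constructs each solution only once.

The difficulty lies in (b). The usual argument for best first search needs every unreported solution to have an ancestor in the queue, and postponement destroys this property. The only earlier proof of (b) known to us is the original one, which counts solutions level by level in auxiliary subgraphs of the solution space.

We prove (a) and (b) for the same algorithms, with arbitrary tie-breaking (Theorems A.1 and B.1). The main observation is that the queue always holds a candidate that is *coordinatewise below* any given unreported solution. This serves as well as an ancestor would.

Several ingredients have precedents. We read lazy expansion as a form of the *sleep set* method (Godefroid, 1996), which keeps one ordering of commuting operations. Alkhazraji and Wehrle (2016) study that method in best first search. Lemma A.1 is a first-difference argument in the manner of Lawler, and the property it establishes is known as strong accessibility (Boley, Horváth, Poigné, & Wrobel, 2010). Our queue invariant plays the role of the open-node lemma for A* (Hart, Nilsson, & Raphael, 1968). The proofs assume no result from these works.

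Section 2 fixes the terminology. Section 3 describes the algorithms and compares the two proofs. Section 4 treats DAGs, and Section 5 concludes. The complete proofs of (a) and (b) are in Appendices A and B.

## 2. Definitions

An *AND/OR DAG* is a finite rooted directed acyclic graph whose nodes and edges have non-negative costs $\gamma(\cdot)$. Each node with outgoing edges is either an AND node or an OR node, and the remaining nodes are *terminal*. It is an *AND/OR tree* if every node is reached from the root by exactly one path. In a tree, *above* and *below* refer to proper ancestors and proper descendants. Two nodes are *comparable* if they are equal or one is above the other.

**Definition 2.a [Solution and Cost]** A *solution rooted at $v$* is the subgraph $S$ obtained by starting at $v$ and following all outgoing edges of every AND node reached, and one chosen outgoing edge of every OR node reached. Its cost is $C(S)=C(S,v)$, where
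$$C(S,u)=\gamma(u)+\sum_{(u,w)\in S}\bigl(\gamma(u,w)+C(S,w)\bigr).$$
When no root is mentioned, the root of the whole structure is meant. □

**Definition 2.b [Ranks]** Working bottom-up, number the outgoing edges of each OR node $v$ as $e_{v,0},e_{v,1},\dots$ in non-decreasing order of the *aggregated cost*
$$A(v,w)=\gamma(v,w)+C(\mathit{opt}(w)).$$
Ties are broken arbitrarily. The edge $e_{v,i}$ has *rank* $i$, and $\mathit{opt}(w)$ is the solution rooted at $w$ that always chooses rank $0$. For the root, this solution is written $S_{opt}$. □

**Definition 2.c [Rank Vector]** For a solution $S$ and an OR node $v$, let $S(v)$ be the rank chosen at $v$, with $S(v)=0$ if $S$ does not contain $v$. This vector determines $S$, and $S_{opt}$ is the zero vector. We write $S\le X$ if $S(v)\le X(v)$ for every OR node $v$. □

## 3. Ordered Solutions for AND/OR Trees

In this section and in the appendices, the structure is a tree. The swap operations and both algorithms are those of Ghosh et al. (2012), restated in our notation.

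**Definition 3.d [Swap Option and Swap List]** A *swap option* at an OR node $v$ is a pair $\sigma=(v,i)$ such that $e_{v,i}$ and $e_{v,i+1}$ exist. Its increment is $\delta(\sigma)=A(e_{v,i+1})-A(e_{v,i})\ge0$.

The option belongs to the *swap list* $\mathcal L(S)$ if $S$ contains $e_{v,i}$ and continues from the head of that edge with $\mathit{opt}$. In that case $S+\sigma$ is obtained by replacing this edge and its continuation with $e_{v,i+1}$, followed by $\mathit{opt}$ of its head. □

**Property 3.1** *If $\sigma=(v,i)\in\mathcal L(S)$, then passing from $S$ to $S+\sigma$ raises coordinate $v$ from $i$ to $i+1$, changes no other coordinate, and adds $\delta(\sigma)\ge 0$ to the cost.*

This holds because both continuations use only rank $0$, so the parts exchanged cost $A(e_{v,i})$ and $A(e_{v,i+1})$. Ghosh et al. store $S$ as its *signature* $\{(v,i): 0\le i<S(v)\}$, so $\le$ is inclusion of signatures.

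### 3.1 ASG Algorithm

Both algorithms keep their candidates in a priority queue Open and report a solution by appending it to a list Closed.

> **Algorithm 1 (ASG).** Insert $S_{opt}$ into Open. While Open is not empty:
>
> 1. Move a solution $S$ of minimum cost from Open to Closed.
> 2. If $S$ costs more than the solution reported before it, empty the auxiliary list TList. In either case, add $S$ to TList.
> 3. For each $\sigma\in\mathcal L(S)$, insert $S+\sigma$ into Open unless it is already in Open or TList.

Appendix A proves this algorithm correct.

### 3.2 Lazy ASG Algorithm

Each insertion made by LASG creates a new *entry*, consisting of a solution and a link to the *parent* entry from which it was built. We denote an entry by its solution, without assuming that different entries carry different solutions. An entry is *closed* once it is in Closed.

**Definition 3.e [Native Swap Option]** Let the entry $S=P+\tau$ have parent $P$, where $\tau$ is an option at $u$. An option in $\mathcal L(S)$ is *native* to $S$ if its node is $u$ or lies below $u$. □

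> **Algorithm 2 (LASG).** Close $S_{opt}$. For each $\sigma\in\mathcal L(S_{opt})$, insert $S_{opt}+\sigma$ into Open as a child of $S_{opt}$. While Open is not empty:
>
> 1. Remove an entry $S$ of minimum cost from Open. Let $S=P+\tau$, where $P$ is its parent.
> 2. *Native expansion.* For each $\sigma$ native to $S$, insert $S+\sigma$ as a child of $S$.
> 3. *Lazy expansion.* For each closed child $Q$ of $P$ with $\tau\in\mathcal L(Q)$, insert $Q+\tau$ as a child of $Q$.
> 4. Close $S$.

The closed entries with their parent links form the *solution space tree* of Ghosh et al. Appendix B proves this algorithm correct.

### 3.3 Working of LASG on an Example

Take an AND root with three OR children $a,b,c$. Each chooses between two terminals, with increments $1,2,4$ respectively. Name a solution by the nodes at which it has rank $1$. The run is as follows.

| Entry closed | Entries inserted | Open afterwards |
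|---|---|---|
| $S_{opt}$ | $a,b,c$ | $a,b,c$ |
| $a$ | none | $b,c$ |
| $b$ | $ab$, child of $a$ | $ab,c$ |
| $ab$ | none | $c$ |
| $c$ | $ac$, child of $a$; $bc$, child of $b$ | $ac,bc$ |
| $ac$ | $abc$, child of $ab$ | $bc,abc$ |

Finally $bc$ and $abc$ are closed. Just after $ab$ is closed, Open contains no ancestor of the future entry $abc$. It does contain $c$, and $c\le abc$.

### 3.4 Comparison with the Existing Proof

Our Theorem A.1 gives Theorem A.1 of Ghosh et al. Our Theorem B.1 gives their Theorem B.1 on completeness, together with their Lemmas B.1 and B.3 on order and absence of duplicates.

Their treatment of LASG introduces reconvergent paths, mutually connected sets of OR nodes, and subgraphs of a solution space DAG. Completeness comes from two separate level counts that yield the same binomial coefficient. The output order needs a further argument about delays. Here Lemma B.4 supplies both conclusions, and none of these constructions is used.

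Their proofs also assume that AND and OR nodes alternate, and their Appendix C reaches general trees by a conversion. Our argument applies to general trees directly. The algorithms are unchanged, and we do not revisit their running times.

## 4. Ordered Solutions for AND/OR DAGs

Ghosh et al. (2012, Section 4.2) also adapt both algorithms to DAGs, without a correctness proof. Solutions are as in Definition 2.a, which is their default semantics. A swap $\sigma$ at $v$ is charged $p\,\delta(\sigma)$, where $p$ is the number of paths from the root to $v$ in the current solution. The native options still include all applicable options beneath the new edge.

### 4.1 A Counterexample

Take an AND root with OR children $a,b,c$, and a fourth OR node $w$. Each OR node has a rank $0$ edge to a terminal of its own, and a rank $1$ edge. The rank $1$ edges of $a$ and $b$ lead to separate AND nodes whose only child is $w$. Those of $c$ and $w$ lead to further terminals. The rank $1$ edges of $a,b,c,w$ cost $2,5,10,2$ respectively, and all other costs are zero.

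Both algorithms first report $S_{opt}$, $a$ and $aw$, with costs $0$, $2$ and $4$.

a. ASG now swaps at $b$ in $aw$ and inserts the signature $abw$ with recorded cost $4+5=9$. The solution with this signature reaches $w$ along two paths, so its true cost is $2+5+2\cdot2=11$. It is reported before $c$, which costs $10$.

b. LASG next closes $b$, which makes $ab$ a child of $a$. When $ab$ is removed, native expansion at $w$ inserts $abw$. Lazy expansion of the closed sibling $aw$ inserts $abw$ again.

Hence neither theorem holds for the published DAG versions.

### 4.2 A Correct Method for DAGs

A replacement comes from fixing an order of the decisions, as in Lawler (1972). Equivalently, one fixes a parent for each solution, as in reverse search (Avis & Fukuda, 1996). We claim no novelty for this rule.

Fix a topological order with the root first. Call an option $\sigma=(v,S(v))$ *late* for $S$ if $S$ contains $v$ and $S$ is zero at all OR nodes after $v$. Applying it raises the rank at $v$ by one and chooses rank $0$ at all later OR nodes.

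**Proposition 4.1** *On any AND/OR DAG, start with $S_{opt}$ in Open. Repeatedly remove and report a cheapest $S$, and insert $S+\sigma$ with cost $C(S)+p\,\delta(\sigma)$ for every late $\sigma$. Then every solution is constructed and reported exactly once, and the reports are in non-decreasing order of cost.*

**Proof:** Whether a node is reached depends only on choices at earlier nodes. So, in a solution that contains $v$ and is zero after $v$, the rank at $v$ can be raised or lowered without changing $p$ or any other coordinate. The continuation from the chosen edge is always $\mathit{opt}$, so the stated cost is correct.

Each $X\ne S_{opt}$ therefore arises from exactly one solution by a late swap. The swap must be at the last $v$ with $X(v)>0$, and lowering that coordinate gives the parent. The solutions thus form a tree along which costs never decrease, and the algorithm traverses this tree. Every unreported solution is in Open or has an ancestor there, which gives completeness and the order. □

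## 5. Conclusion

On AND/OR trees, the correctness of ASG and LASG rests on two facts about rank vectors. A solution can be moved by swaps to any coordinatewise larger one, and the applicability of a swap is decided by prescribed values on the nodes comparable with its own. With shared nodes the published algorithms can fail, while a fixed topological order of swaps remains correct.

## Appendix A. Proof of Correctness of Algorithm 1

**Lemma A.1** *If $S\le X$ are distinct solutions, then $S+\sigma\le X$ for some $\sigma\in\mathcal L(S)$. Consequently $X$ can be reached from $S$ by swaps, and $C(S)\le C(X)$.*

**Proof:** Take a highest OR node $v$ with $S(v)<X(v)$. Since $X(v)>0$, the solution $X$ contains $v$. The two vectors agree above $v$, so $S$ contains $v$ too. The edge chosen by $S$ at $v$ is not in $X$. Hence $X$ is zero on the whole subtree under that edge, and so is $S$. Thus $\sigma=(v,S(v))$ lies in $\mathcal L(S)$, and $S+\sigma\le X$. Repeating this step and using Property 3.1 gives the rest. □

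**Theorem A.1** *On any AND/OR tree, with any tie-breaking, ASG terminates and reports every solution exactly once, in non-decreasing order of cost.*

**Proof:** A swap never lowers the cost, so the minima removed from Open are non-decreasing. Hence, when $S$ is expanded, any $S+\sigma$ already in Closed has cost exactly $C(S)$ and lies in TList. Step 3 therefore rejects precisely the solutions inserted earlier. No solution is inserted twice, so the algorithm terminates.

At termination, Closed contains $S_{opt}$, and no swap leads out of Closed. Since $S_{opt}\le X$ for every solution $X$, Lemma A.1 shows that Closed contains all solutions. □

## Appendix B. Proof of Correctness of Algorithm 2

**Lemma B.1**

a. *If $P\le Q\le R$ are solutions and $\sigma\in\mathcal L(P)\cap\mathcal L(R)$, then $\sigma\in\mathcal L(Q)$.*

b. *If the entry $S$ has parent $P$, then $\sigma\in\mathcal L(S)$ is native to $S$ if and only if $\sigma\notin\mathcal L(P)$.*

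**Proof:** Let $\sigma=(v,i)$. A solution has $\sigma$ in its swap list exactly when it takes prescribed values at the OR nodes comparable with $v$. These values are the ranks leading towards $v$ at the nodes above $v$, the value $i$ at $v$, and $0$ below $v$. Part (a) follows at once.

For (b), let $u$ be the one coordinate in which $P$ and $S$ differ. Then $\sigma\notin\mathcal L(P)$ exactly when $u$ is comparable with $v$. Since $S(u)>0$, the node $u$ is not below $v$. So comparability means that $v$ is $u$ or lies below $u$. □

From now on we examine the run between iterations of its loop, including just before the first and just after the last.

**Lemma B.2** *Let $S$ be a closed entry with parent $P$, and let $\sigma\in\mathcal L(S)$. Then $S$ has a child $S+\sigma$ if and only if*
$$\sigma\notin\mathcal L(P),\quad\text{or}\quad P\text{ has a child }P+\sigma\text{ that was closed after }S.\tag{$*$}$$
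*Moreover, no entry receives two children by the same option.*

**Proof:** By Lemma B.1(b), the two alternatives describe Steps 2 and 3 of Algorithm 2. They exclude each other. The first produces one child, and the second produces at most one for each child $P+\sigma$ of $P$. The root uses each option at most once, so the last claim follows by induction on depth. □

**Lemma B.3** *No two entries carry the same solution.*

**Proof:** Suppose two entries carry $X$. Both have depth $\sum_vX(v)$, so their paths from the root separate at some entry $P$, through children $P+\sigma$ and $P+\tau$. By Lemma B.2, $\sigma\ne\tau$, so these children carry different solutions and the paths continue beyond them. Both children are therefore closed. Say $P+\sigma$ was closed first.

Write $\sigma=(v,i)$. Along the path $P,P+\tau,\dots,X$, coordinate $v$ rises from $i$ to $X(v)>i$, so some step after the first uses $\sigma$. Let $R$ be the first entry after $P$ on this path that has a child $R+\sigma$, and let $Q$ be its parent.

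Lemma B.1(a) gives $\sigma\in\mathcal L(Q)$. By $(*)$, $Q$ has a child $Q+\sigma$ that was closed after $R$. The choice of $R$ now forces $Q=P$. Hence $P+\sigma$ was closed after $R=P+\tau$, a contradiction. □

**Lemma B.4** *For every solution $X$, either $X$ is in Closed or Open contains an entry $E\le X$.*

**Proof:** Suppose Open contains no such entry, so that all entries $\le X$ are closed. Call an entry $P\le X$ *full* if it has a child $P+\sigma$ for every $\sigma\in\mathcal L(P)$ with $P+\sigma\le X$. The root is full. Take a full entry $P$ of maximum depth. It suffices to show that $P=X$.

If $P\ne X$, then $P$ has a child $\le X$ by Lemma A.1. Among these children, let $S=P+\tau$ be the one closed first. Consider any $\sigma\in\mathcal L(S)$ with $S+\sigma\le X$. Note that $\sigma\ne\tau$, since $\tau\notin\mathcal L(S)$.

If $\sigma\in\mathcal L(P)$, then $P+\sigma\le S+\sigma\le X$. So $P+\sigma$ is another of these children, and it was closed after $S$. Thus $(*)$ holds whether or not $\sigma\in\mathcal L(P)$, and $S$ has the child $S+\sigma$. Hence $S$ is full and deeper than $P$, a contradiction. □

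**Theorem B.1** *On any AND/OR tree, with any tie-breaking, LASG terminates, constructs and reports every solution exactly once, and makes its reports in non-decreasing order of cost. In particular, its solution space tree is complete.*

**Proof:** By Lemma B.3 no solution is constructed twice, so the algorithm terminates. Open is then empty, so every solution is in Closed by Lemma B.4.

The first report, $S_{opt}$, has minimum cost by Lemma A.1. Now let $S$ be about to leave Open, and let $X$ be any unreported solution. Lemma B.4 gives an entry $E\le X$ in Open. By the choice of $S$ and Lemma A.1,
$$C(S)\le C(E)\le C(X).\qquad\square$$
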